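# How local must a locally correct confidence interval be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a binomial proportion can be shortened if its one-sided coverage only has to reach the nominal level on average over small windows of parameter values. Garthwaite, Moustafa and Elfadaly (2021) take as windows the gaps between the spikes of the coverage function, and call the resulting intervals locally correct. We ask how the shortest attainable average length depends on the choice of windows. We find it to order $n^{-3/2}$ for locally correct intervals, where $n$ is the sample size, and prove that no system of suitably narrow windows improves on it. We then solve the problem asymptotically for $M$ equal windows, for every sequence $M\to\infty$. There are transitions at $M=n^{2/3}$ and $M=n$. Between them the optimum equals the locally correct one, apart from an explicit term that vanishes when $n/M$ is an integer. For large $n$, the best locally correct intervals are shorter than even the randomised exact intervals of Stevens.

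## 1. Introduction

The coverage of a non-randomised interval for a binomial proportion $p$ oscillates as $p$ varies. The Clopper–Pearson method keeps every oscillation above the nominal level, which adds about $1/n$ to the expected length (Thulin, 2014a). Many authors therefore judge intervals by some average of their coverage. Brown et al. (2002) average against smooth priors, in the manner of Woodroofe (1986). Bayarri and Berger (2004) and Gillibert et al. (2021) examine local averages, and Thulin (2014b) adjusts the Clopper–Pearson level so that a global average is correct. These studies evaluate or tune given methods.

Garthwaite, Moustafa and Elfadaly (2021), hereafter GME, make local averaging a constraint and minimise length subject to it. They require each one-sided coverage to average at least $1-\alpha$ between consecutive spikes. For $n\le200$ and $0.0001<\alpha<0.27$, they show that a recursive *optimal locally correct* (OLC) method is the shortest that does so. They also try averaging over $M$ equal subintervals of $[0,1]$, and set this aside on numerical evidence: few subintervals gave tied endpoints and many gave conservative intervals.

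This leaves open how much depends on the windows. The gaps between spikes are narrow, and they move with the estimator being judged. Would wider windows permit shorter intervals? Do fixed windows force longer ones? We know of no earlier answer, and no earlier expansion of the optimal length under either criterion.

We show that the length attained under local correctness is the limit for a broad class of criteria, and we determine exactly which equal partitions share it. Section 2 defines the criteria and Section 3 gives the optimal lengths. Section 4 compares them with the lengths of standard methods, and Section 5 contains concluding comments. Proofs are in the supplementary material that follows the references.

## 2. Correctness on a window

Let $X\sim\mathrm{bin}(n,p)$ and fix $0<\alpha<1/2$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and define $z$ by $\bar\Phi(z)=\alpha$. An interval estimator gives $[l_x,u_x]\subset[0,1]$ when $X=x$. Like GME we consider ordered endpoints, but we allow ties:
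$$l_0\le\dots\le l_n,\qquad u_0\le\dots\le u_n. \tag{1}$$
The average expected length is
$$\mathrm{AEL}=\int_0^1E_p(u_X-l_X)\,dp=\frac1{n+1}\sum_{x=0}^n(u_x-l_x). \tag{2}$$

*Definition 1.* A *window* is a subinterval $I$ of $[0,1]$. The lower limits are *correct on* $I$ if $\int_IP_p(l_X>p)\,dp\le\alpha|I|$. The upper limits are correct on $I$ if $\int_IP_p(u_X<p)\,dp\le\alpha|I|$.

*Definition 2* (GME). An estimator is *locally correct* if $0=l_0<\dots<l_n<1$ and $0<u_0<\dots<u_n=1$, its lower limits are correct on every $[l_{x-1},l_x]$, and its upper limits are correct on every $[u_{x-1},u_x]$. Let $L_n$ be the infimum of the AEL over such estimators.

*Definition 3.* An estimator is *$M$-correct* if both sets of limits are correct on each of the *cells* $[(j-1)/M,j/M]$, $j=1,\dots,M$. Let $A_n(M)$ be the infimum of the AEL over such estimators.

Thus $L_n$ is the AEL of the OLC method wherever GME's optimality result applies. Our proofs use only Definition 2.

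## 3. The shortest intervals

### 3.1 Locally correct intervals and arbitrary windows

**Proposition 1.** As $n\to\infty$,
$$L_n=\frac{\pi z}{4}\,n^{-1/2}-\frac{5\pi z(z^2+5)}{144}\,n^{-3/2}+o(n^{-3/2}). \tag{3}$$

The proof gives a non-recursive locally correct estimator that attains (3). The next result shows that nothing is gained by choosing narrow windows differently, even if they are tailored to the estimator.

**Proposition 2.** Let $\epsilon_n\to0$. Suppose the lower limits are correct on each window of a finite partition of $[0,1]$, and the upper limits on each window of a possibly different one. Suppose every window satisfies
$$|I|\le\epsilon_n\max\{n^{-2/3},\,[p(1-p)/n]^{1/2}\}\quad\text{for all }p\in I. \tag{4}$$
Then $\mathrm{AEL}\ge L_n-o(n^{-3/2})$.

These windows may be far wider than the gaps between spikes, which are about $1/n$. It is enough that they are small compared with the standard error. Proposition 3 shows that the exponent $2/3$ cannot be lowered.

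### 3.2 Equal subintervals

Two quantities are needed. For $j\ge1$ and $j-1<t<j$, let
$$y_j(t)=\Big[\max\Big\{0,\ \log\frac{\lambda_j^2}{2\pi t}\Big\}\Big]^{1/2},$$
where $\lambda_j>0$ is determined by $\int_{j-1}^j\bar\Phi(y_j(t))\,dt=\alpha$. Put
$$\kappa=4\sum_{j\ge1}\kappa_j,\qquad \kappa_j=\int_{j-1}^j\sqrt t\,\{z-y_j(t)\}\,dt. \tag{5}$$
We shall see that $0<\kappa<\infty$. Next, let $V(w)=0$ for $w<1$. For $w=N+\beta$, with $N\ge1$ an integer and $0\le\beta<1$, let
$$V(w)=\frac{\beta^2(1-\beta)^2(N+1-\beta)}{12\,w\,N(N+1)}. \tag{6}$$

**Proposition 3.** For every sequence $M=M_n\to\infty$,
$$A_n(M)=L_n-\frac{\kappa+o(1)}{n^{1/2}M^{3/2}}+\frac{\pi z\,V(n/M)+o(1)}{n^{3/2}}+\frac{1+o(1)}{n}\Big(1-\frac nM\Big)_+^2. \tag{7}$$

The three corrections have different causes.

- The first is a gain from wide cells. Near $0$ and $1$ the standard error changes appreciably across a cell, so coverage can be moved to where it costs less length.
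- The second is the cost of cells that contain a fractional number of oscillations.
- The third arises when there are more cells than endpoints, so that some cells must over-cover. As $M/n\to\infty$ it rises to the Clopper–Pearson excess of $1/n$.

GME's conservative example has $n=20$ and $M=48$, for which the third term is about a third of that excess.

**Proposition 4.** For any sequence $M=M_n$, we have $A_n(M)=L_n+o(n^{-3/2})$ if and only if

1. $M/n^{2/3}\to\infty$;
2. $(M-n)_+=o(n^{3/4})$; and
3. the distance from $M/n$ to the set $\{1,\frac12,\frac13,\dots\}$ tends to zero.

In particular, the conditions hold for $M=n$ and whenever $n^{2/3}\ll M\ll n$.

## 4. Comparison with other methods

The randomised interval of Stevens (1950) has as its limits the solutions of
$$P_p(X>x)+U\,P_p(X=x)=\alpha\quad\text{and}\quad P_p(X>x)+U\,P_p(X=x)=1-\alpha,$$
where $U$ is uniform on $(0,1)$. A limit is set to $0$ or $1$ when there is no solution. Each tail error is exactly $\alpha$ for every $p\in(0,1)$. Replacing $U$ by $1/2$ gives the mid-$p$ interval.

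**Proposition 5.** Let $\gamma_n=(\pi z/12)\,n^{-3/2}$. Up to $o(n^{-3/2})$, the Stevens interval has AEL $L_n+\gamma_n$ and the mid-$p$ interval has AEL $L_n+2\gamma_n$.

Brown et al. (2002) give the AEL of the Jeffreys interval, to the same order, as $(\pi z/4)n^{-1/2}-\{\pi z(5z^2+37)/144\}n^{-3/2}$. This equals $L_n-\gamma_n$. Hence the Jeffreys, best locally correct, Stevens and mid-$p$ intervals have **equally spaced** lengths, in that order.

Local correctness thus saves more length than randomisation does. As $V\le1/192$, so does $M$-correctness throughout $n^{2/3}\ll M\le n$. Table 1 suggests that the expansions are already accurate at $n=50$.

*Table 1. AEL for $n=50$ from the expansions. The values computed by GME (their Table 3) are in brackets.*

| $\alpha$ | Jeffreys | Locally correct | Mid-$p$ |
|---|---|---|---|
| 0.05 | 0.178 (0.178) | 0.179 (0.179) | 0.181 (0.181) |
| 0.025 | 0.211 (0.212) | 0.212 (0.213) | 0.215 (0.215) |
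| 0.005 | 0.275 (0.276) | 0.277 (0.278) | 0.281 (0.281) |

## 5. Concluding comments

The gaps between spikes may seem a special choice of windows, but the length they lead to is not special to them. To order $n^{-3/2}$ it is the least possible for any windows that are narrow relative to the standard error. Equal cells can improve on it at that order only if there are $O(n^{2/3})$ of them.

The results are asymptotic and give no error bound at a particular $n$. They also concern length alone. Our $M$-correct constructions may have tied endpoints near $0$ and $1$, so GME's objection to ties remains a reason to prefer their criterion.

## Supplementary material

### Notation and preliminary results

Put $q=1-p$, $\sigma=(npq)^{1/2}$ and $F(k,p)=P_p(X\ge k)$. Let $r(s)$ be the integer nearest to $s$, and let $\|s\|=|s-r(s)|$. Constants never depend on $n$, $M$, $p$ or the estimator.

We describe an estimator by the nondecreasing functions
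$$k(p)=\#\{x:l_x\le p\},\qquad \tilde k(p)=\#\{x:1-u_x\le p\}.$$
Its two tail errors are $F(k(p),p)$ and $F(\tilde k(q),q)$. The number of its intervals that contain $p$ is $k(p)+\tilde k(q)-n-1\ge0$. As in Pratt (1961), the integral of this number is the total length, $(n+1)\,\mathrm{AEL}$.

Conversely, any nondecreasing integer-valued $k$ with $np<k(p)\le n+1$ defines an estimator with $\tilde k=k$ and $l_x\le x/n\le u_x$. All our constructions are of this symmetric kind.

Let $c_x$ be the Clopper–Pearson lower limit, so that $F(x,c_x)=\alpha$ and $c_0=0$. Let $k_{\rm CP}$ be the corresponding function. We have $F(\lfloor np\rfloor,p)\ge1/2$ (Kaas and Buhrman, 1980). With Chebyshev's inequality this gives $np<k_{\rm CP}\le np+1+\sigma/\sqrt\alpha$.

Define
$$\eta(p)=np+\frac12+z\sigma+\frac{(z^2-1)(q-p)}6+\frac{(14z-2z^3)pq-2z-z^3}{72\sigma},\qquad v(p)=\frac{\sigma+z(q-p)/3}{\phi(z)}.$$
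For large $\sigma$,
$$\eta'=n\{1+O(\sigma^{-1})\},\qquad\eta''=O(n^2\sigma^{-3}),\qquad v'/v=O\{1/(pq)\}. \tag{A.1}$$
Put $d=k(p)-\eta(p)$, $\tilde d=\tilde k(q)-\eta(q)$ and $\mathcal E=\int_0^1(d+\tilde d)\,dp$. Since $\int_0^1(pq)^{1/2}dp=\pi/8$ and $\int_0^1(pq)^{-1/2}dp=\pi$,
$$(n+1)\,\mathrm{AEL}=\frac{\pi z}4n^{1/2}-\frac{\pi z(5z^2+1)}{144}n^{-1/2}+\mathcal E. \tag{A.2}$$

Given $p_0\to0$ with $np_0\to\infty$, we call $\mathcal C=[p_0,1-p_0]$ the *core* and the rest of $[0,1]$ the *edges*. For every estimator, $d+\tilde d\ge-O(\sigma+\sigma^{-1})$. Also $k_{\rm CP}-\eta=O(\sigma+\sigma^{-1})$. We shall use
$$\int_{\rm edges}(\sigma+\sigma^{-1})\,dp=O(n^{1/2}p_0^{3/2}),\qquad\int_{\mathcal C}\sigma^{-2}dp=O(n^{-1}\log n). \tag{A.3}$$
By (A.1), a continuous function $f$ of period 1 satisfies
$$\int_{\mathcal C}\frac{f(\eta)}{\sigma}\,dp=\pi n^{-1/2}\Big\{\int_0^1f+o(1)\Big\}. \tag{A.4}$$
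In particular, $\|s\|^2$ has mean $1/12$.

**Lemma A1.** For large $\sigma$ and every integer $k$, with $d=k-\eta(p)$,
$$v(p)\{F(k,p)-\alpha\}=-d+\frac{zd^2}{2\sigma}+O\Big(\frac{1+|d|^3}{\sigma^2}\Big).$$

**Proof.** Let $y=(k-\frac12-np)/\sigma$ and let $H_i$ be the Hermite polynomials. The continuity-corrected Edgeworth expansion (Kolassa and McCullagh, 1990) is $F(k,p)=G(y)+O(\sigma^{-3})$, where
$$G=\bar\Phi+\phi\Big[\frac{q-p}{6\sigma}H_2+\frac1{\sigma^2}\Big\{\frac{1-6pq}{24}H_3+\frac{(q-p)^2}{72}H_5-\frac{H_1}{24}\Big\}\Big].$$
The error is uniform in $k$, $n$ and $p$. Indeed, with $\chi$ the characteristic function of $X$, the expansion comes from
$$F(k,p)=\frac12+\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathrm{Im}\{e^{-it(k-1/2)}\chi(t)\}}{2\sin(t/2)}\,dt.$$
It uses only that $|\chi(t)|\le\exp(-2\sigma^2t^2/\pi^2)$ and that the derivatives of $\log\chi$ of orders two to five are $O(\sigma^2)$ on $[-1,1]$.

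The point $y_0=(\eta-\frac12-np)/\sigma$ is the Cornish–Fisher quantile of $G$. Substitution gives
$$G(y_0)=\alpha+O(\sigma^{-3}),\quad G'(y_0)=-\phi(z)\Big\{1-\frac{z(q-p)}{3\sigma}\Big\}+O(\sigma^{-2}),\quad G''(y_0)=z\phi(z)+O(\sigma^{-1}).$$
Since $G'''$ is bounded and $y-y_0=d/\sigma$, Taylor's theorem completes the proof. $\diamond$

It follows that $\eta(c_x)=x+o(1)$ in and near the core. The next lemma is a Lagrangian bound that tolerates inexact multipliers. Write $d_B=\min(|d|,B)$.

**Lemma A2.** Fix $0<\epsilon<1$ and $B\ge1$. Suppose $k+\tilde k\ge n+1$ and $\delta,\tilde\delta\ge-1$, and put
$$\Lambda=d+\tilde d+(1+\delta)v(p)\{F(k,p)-\alpha\}+(1+\tilde\delta)v(q)\{F(\tilde k,q)-\alpha\}.$$
There is a constant $C$ such that, for all large $\sigma$,
$$\Lambda\ge\frac{(1-\epsilon)z}{2\sigma}(d_B^2+\tilde d_B^2)-C\sigma(\delta^2+\tilde\delta^2)-C\sigma^{-2}.$$

**Proof.** We choose a small constant $c$, and then a smaller one $c'$. It is always true that $\Lambda\ge-O\{\sigma(1+|\delta|+|\tilde\delta|)\}$. This suffices unless $|\delta|,|\tilde\delta|\le c'$, which we now assume.

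If $|d|,|\tilde d|\le c\sigma$, Lemma A1 gives
$$d+(1+\delta)v(F-\alpha)\ge-\delta d+\Big(1-\frac\epsilon2\Big)\frac{zd^2}{2\sigma}-O(\sigma^{-2}).$$
Also $|\delta d|\le\epsilon zd^2/(4\sigma)+\sigma\delta^2/(\epsilon z)$. The other tail is treated in the same way.

Otherwise put $y=z+d/\sigma$, $\tilde y=z+\tilde d/\sigma$ and $h=1-\phi/\phi(z)$. Then $y+\tilde y\ge-O(\sigma^{-2})$ and
$$\frac\Lambda\sigma=\int_{-\tilde y}^yh-\int_{-z}^zh+O(c'+\sigma^{-1}).$$
The function $h$ is negative on $(-z,z)$ and positive outside $[-z,z]$, and $\max(|y-z|,|\tilde y-z|)>c$. So for large $\sigma$ the difference of the integrals exceeds a positive constant that depends on $c$ but not on $c'$. Hence $\Lambda$ is at least a positive multiple of $\sigma$. $\diamond$

### Proofs of Propositions 1 and 2

**Lemma A3.** Let $1/\log n\le\epsilon_n\to0$ and $p_0=\epsilon_n^{1/2}n^{-2/3}$. Suppose that, for each set of limits, the core is covered by finitely many non-overlapping windows that satisfy (4) and on which those limits are correct. Then $\mathcal E\ge\{\pi z/12-o(1)\}n^{-1/2}$.

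**Proof.** Discard windows that miss the core. On each remaining window for the lower limits, choose $\delta$ so that $(1+\delta)v$ is constant and equal to a value of $v$ on that window. Elsewhere put $\delta=-1$. Choose $\tilde\delta$ similarly. Correctness gives $\mathcal E\ge\int_0^1\Lambda\,dp$.

By (4), each window has length $o(pq)$. So on the edges the multipliers are $O\{(np_0)^{1/2}\}$, and the edges contribute at least $-O(n^{1/2}p_0^{3/2})=-o(n^{-1/2})$. In the core, (A.1) gives $\delta=O\{|I|/(pq)\}$, and therefore
$$\int_{\mathcal C}\sigma\delta^2dp=O\big(\epsilon_n^2n^{-5/6}p_0^{-1/2}+\epsilon_n^2n^{-1/2}\big)=o(n^{-1/2}).$$
Now apply Lemma A2 with $d_B\ge\|\eta\|$, use (A.3) and (A.4), and let $\epsilon\to0$. $\diamond$

By (A.2), Proposition 1 says that the infimum of $\mathcal E$ over locally correct estimators is $\{\pi z/12+o(1)\}n^{-1/2}$. Once this is proved, Proposition 2 follows from Lemma A3, after increasing $\epsilon_n$ if necessary.

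*Lower bound.* Take $\epsilon_n=1/\log n$. It suffices to cover the core by windows of length $O(1/n)$ on which the lower limits are correct, as the upper limits follow by reflection.

Any stretch where the tail error is at most $\alpha$ pointwise can be subdivided freely. On the gap $[l_{x-1},l_x]$ the error is $F(x,p)$, which increases with $p$. So we need only treat gaps that meet the core and have $c_x<\min(l_x,1-p_0)$.

For such a gap, correctness on the next gap gives $l_x<c_{x+1}$, and $c_{x+1}-c_x\sim1/n$. Use the window $[\max(l_{x-1},c_x-3/n),\,l_x]$. Either this is the whole gap, or $d$ falls across it from $3+o(1)$ to no less than $-1-o(1)$. In the second case $d$ has mean at least $1-o(1)$, so Lemma A1 gives correctness. The rest of the gap lies below $c_x$ and can be subdivided freely. Thus Lemma A3 applies.

*Upper bound.* Take $p_0=n^{-3/4}$ and
$$\zeta=\eta+\frac z{24\sigma}+\sigma^{-3/2}.$$
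Let $l_x$ solve $\zeta(p)=x+\frac12$ when there is a solution in the core, and otherwise let $l_x=c_x$. These limits are strictly increasing, because the solutions lie in $(c_x,c_{x+1})$.

Consider a gap between two solutions. There $x-\zeta$ is uniform on $[-\frac12,\frac12]$ up to an error $O(\sigma^{-3})$, while $v$ and $\sigma$ are constant up to factors $1+O(\sigma^{-2})$. So $d$ has mean $z/(24\sigma)+\sigma^{-3/2}+O(\sigma^{-2})$, and $d^2$ has mean $1/12+O(\sigma^{-2})$. By Lemma A1, the mean of $v(l_x)(F-\alpha)$ is $-\sigma^{-3/2}+O(\sigma^{-2})$, which is negative for large $n$.

On gaps that end at some $c_x$, we have $F\le\alpha$. On the one remaining gap, $d$ falls from $1+o(1)$ to $-\frac12+o(1)$ and so has mean $\frac14+o(1)$. Hence the estimator is locally correct. Finally, by (A.3),
$$\mathcal E=2\int_{\mathcal C}\frac z{24\sigma}\,dp+O(n^{-5/8})=\Big\{\frac{\pi z}{12}+o(1)\Big\}n^{-1/2}.\qquad\diamond$$

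### Proof of Proposition 3

We need an equidistribution result and a solution to a rounding problem. Let $\mu_j$ be the value of $\eta$ at the midpoint of cell $j$.

**Lemma A4.** Suppose $n/M$ is bounded, $0<\rho=\rho_n\le1$ and $\rho\sqrt n\to\infty$. Fix $[a,b]\subset(0,1)$ and a Riemann integrable $f$ of compact support. Summing over the cells in $[a,b]$,
$$\frac1M\sum_j\sum_{i\in\mathbb Z}f\Big(\frac{\mu_j-i}\rho\Big)=\rho\Big\{(b-a)\int f+o(1)\Big\}.$$
In particular, the $\mu_j$ are asymptotically equidistributed modulo 1.

**Proof.** By sandwiching we may assume $f$ is smooth. We use van der Corput's inequality (Titchmarsh, 1986, Theorem 5.9): if $|g''|\asymp\lambda$ on an interval of length at most $M$, then $\sum e^{2\pi ig(j)}=O(M\lambda^{1/2}+\lambda^{-1/2})$, the sum being over the integers in that interval. As $-\eta''\asymp\sqrt n$ on $[a,b]$, for integers $h\ne0$ we get
$$\frac1M\sum_je^{2\pi ih\mu_j}=O\big(|h|^{1/2}n^{-3/4}+|h|^{-1/2}n^{-1/4}\big).$$
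The periodised function has Fourier coefficients $O\{\rho(1+\rho|h|)^{-2}\}$. So the terms with $h\ne0$ total $O(\rho^{-1/2}n^{-3/4}+\rho^{1/2}n^{-1/4})=o(\rho)$. $\diamond$

For an interval $(a,a')$, take values at the endpoints as limits from inside, and put
$$m_*=r(a')-r(a),\qquad\Delta=\int_a^{a'}\{s-r(s)\}\,ds=\tfrac12(\|a'\|^2-\|a\|^2).$$
Note that
$$\Delta\le\tfrac12-\|a\|. \tag{A.5}$$
Suppose that $a'-a=w_0=N+\beta$, with $N\ge1$ and $0<\beta<1$, and let $a_0=a-r(a)$. Then
$$(m_*,\Delta)=\begin{cases}\big(N,\ \beta(a_0+\beta/2)\big),&a_0\le\frac12-\beta,\\[2pt]\big(N+1,\ -(1-\beta)\{a_0-(1-\beta)/2\}\big),&a_0>\frac12-\beta.\end{cases} \tag{A.6}$$
Integration over $a_0$ shows that $\Delta^2/m_*$ has mean $w_0V(w_0)$ and $m_*$ has mean $w_0$. Define
$$\nu=\frac{\beta^2(1-\beta)^2}{4N(N+1)},\qquad\psi(a)=\frac{\Delta^2}{m_*}+\nu m_*.$$
By (A.6), $\Delta^2\le N(N+1)\nu$, and $\psi$ is continuous and periodic with maximum $(2N+1)\nu<1$.

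**Lemma A5.** Let $k$ be nondecreasing and integer-valued on $(a,a')$, where $a'-a=w_0$, and suppose $\int_a^{a'}\{k(s)-s\}\,ds=0$. Put $m=k(a')-k(a)$ and $Q=\int_a^{a'}[\{k(s)-s\}^2-\|s\|^2]\,ds$. Then
$$Q+\nu m\ge\psi(a).$$
If instead $a'-a\to w_0$, $\int(k-s)\to0$ and $m$ stays bounded, the inequality holds up to $o(1)$, uniformly in $a$.

**Proof.** For integers $x$, let $E_x^+=\{s:r(s)\le x<k(s)\}$ and $E_x^-=\{s:k(s)\le x<r(s)\}$. These sets lie on opposite sides of $x+\frac12$. Telescoping the squares gives
$$Q=\sum_x\int_{E_x^+\cup E_x^-}|2x+1-2s|\,ds\ge\sum_x\big(|E_x^+|^2+|E_x^-|^2\big),$$
and also $\sum|E_x^+|-\sum|E_x^-|=\Delta$. The reflection $k(s)\mapsto-k(-s)$ preserves $Q$, $m$ and $m_*$, and reverses the sign of $\Delta$.

*Case 1: $m\ge m_*$.* By reflection assume $\Delta\ge0$. If $k(a)>r(a)$, then $|E^+_{r(a)}|\ge\frac12-a_0\ge\Delta$ by (A.5), so $Q\ge\Delta^2$, which suffices. Otherwise at most $m$ of the sets $E_x^+$ are non-empty, so $Q\ge\Delta^2/m$. The claim then follows from
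$$\frac{\Delta^2}{m_*}-\frac{\Delta^2}m=\frac{(m-m_*)\Delta^2}{mm_*}\le\nu(m-m_*).$$

*Case 2: $m=N$ and $m_*=N+1$.* By reflection assume $k(a)>r(a)$. At most $N$ of the sets $E_x^-$ are non-empty. By (A.6),
$$\sum|E_x^-|\ge\tfrac12-a_0-\Delta=\tfrac12-\beta a_0-\tfrac12(1-\beta)^2\ge\tfrac12\beta(1-\beta).$$
Hence $Q\ge(N+1)\nu$, and $Q+\nu m\ge(2N+1)\nu$.

*Case 3: $m=N-1-i$ with $i\ge0$.* Put $h=\{k(a)-a-\frac12\}_+$ and $h'=\{a'-k(a')-\frac12\}_+$, so that $h+h'\ge\beta+i$. We have $k-s>\frac12$ on $(a,a+h)$ and $k-s<-\frac12$ on $(a'-h',a')$. These intervals lie in $(a,a')$ because $\int(k-s)=0$, and they are disjoint. On them the integrand of $Q$ is at least $2|k-s|-1$. Therefore
$$Q\ge h^2+h'^2\ge\tfrac12(\beta+i)^2\ge\tfrac18\beta^2(3+i)\ge\nu(N+2+i),$$
and again $Q+\nu m\ge(2N+1)\nu$.

For the final assertion, suppose it fails along a sequence. After translating by integers, the functions $k$ are uniformly bounded. Helly's selection theorem gives a limit, whose increase $m$ is no larger than the limiting increase, and this limit contradicts the exact inequality. $\diamond$

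**Setting.** Put $w=n/M$ and $\rho=(1-w)_+$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over $M$-correct estimators. We must show that
$$\mathcal E^*=-\kappa n^{1/2}M^{-3/2}+\pi z\{\tfrac1{12}+V(w)\}n^{-1/2}+\rho^2 \tag{A.7}$$
up to a *negligible* error, meaning $o(n^{1/2}M^{-3/2}+n^{-1/2}+\rho^2)$.

Passing to a subsequence, assume $w\to w_0\in[0,\infty]$. If $w_0=\infty$, take $p_0=J/M$ for a large fixed integer $J$. Otherwise take $p_0=\lceil Mn^{-3/4}\rceil/M$. In the latter case the edges are negligible by (A.3), and we use $k_{\rm CP}$ on them in constructions.

For a cell in the core, write $\langle\cdot\rangle_j$ for the average over it and $\sigma_j,v_j$ for values at its midpoint. Put $\delta_j=w/\sigma_j^2$. By (A.1), $v/v_j$ and $\sigma/\sigma_j$ are $1+O(\delta_j)$ on the cell. Averages of a bounded function with respect to $dp$ and $d\eta$ differ by $O(1/\sigma_j)$.

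Define the *slack* $S_j=v_j\langle\alpha-F(k,p)\rangle_j$, so that correctness means $S_j\ge0$. When $d$ is bounded on the cell, Lemma A1 gives
$$\langle d\rangle_j=S_j+\Big\langle\frac{zd^2}{2\sigma}\Big\rangle_j+O(\delta_j+\sigma_j^{-2}). \tag{A.8}$$
These errors contribute $O\{(M^{-1}+n^{-1})\log n\}$ to $\mathcal E$. This is negligible because $n^{-1/2}+n^{1/2}M^{-3/2}\ge n^{1/6}/M$.

For an arbitrary estimator, Lemma A2 with multipliers $v_j$ gives
$$\int_{\mathcal C}(d+\tilde d)\,dp\ge T+\tilde T-O\big(n^{1/2}M^{-2}p_0^{-1/2}+n^{-1}\log n\big), \tag{A.9}$$
where
$$T=\frac1M\sum_j\Big\{S_j+(1-\epsilon)\Big\langle\frac{zd_B^2}{2\sigma}\Big\rangle_j\Big\}$$
and $\tilde T$ is the analogue for the upper limits. The error in (A.9) is negligible if $w_0<\infty$. If $w_0=\infty$, its first term is $O(J^{-1/2}n^{1/2}M^{-3/2})$.

**Joining the pieces.** Our constructions give an integer-valued $k_0$ that is correct on every cell, satisfies $np<k_0\le np+O(1+\sigma)$, and is nondecreasing on the core. On the edges it is either $k_{\rm CP}$ or $\min\{n+1,\lfloor np+y\sigma\rfloor+1\}$, where $y\ge0$ is a step function with boundedly many steps.

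The running supremum $k$ of $k_0$ is nondecreasing and still correct. To bound its cost, note that $|\sigma(p)-\sigma(p')|\le(n|p-p'|)^{1/2}$. So if $p'<p$ and $k_0(p')>k_0(p)$, both $n(p-p')$ and $k_0(p')-k_0(p)$ are $O\{1+\sigma(p)\}$. The latter is $O(1)$ if the two points lie in the same step. Each of the boundedly many breakpoints has $\sigma^2\le np_0$, so $\int(k-k_0)\,dp=O(p_0)$. This is negligible.

**Construction on the core when $w_0>1$.** Let $\eta$ map cell $j$ onto $(a,a')$. Its length is $w_j=w\{1+O(1/\sigma_j)\}$. For $|\tau|\le1$, let $k_\tau(s)$ be $r(s+\tau)$ truncated to $[r(a),r(a')]$.

At $\tau=1$ we have $k_\tau-s\ge\frac12$ except on a final stretch of length at most 1, over which its integral is non-negative. So $\int(k_1-s)\,ds\ge(w_j-1)/2$, and similarly $\int(k_{-1}-s)\,ds\le-(w_j-1)/2$. By (A.8), for large $J$ and $n$ the slack of $k_\tau(\eta)$ changes sign as $\tau$ varies. Choose $\tau_j$ to make it zero. The truncation makes the resulting function nondecreasing across cells.

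Compare this with $\tau^*=\Delta/m_*$. By (A.5) and its reflection, shifting by $\tau^*$ moves no jump out of the cell. Hence
$$\int(k_{\tau^*}-s)\,ds=0,\qquad\int\{(k_{\tau^*}-s)^2-\|s\|^2\}\,ds=\Delta^2/m_*.$$
By (A.8), the means of $k_{\tau_j}$ and $k_{\tau^*}$ differ by $O(\delta_j+1/\sigma_j)$. Since $k_\tau$ is monotone in $\tau$, their mean absolute difference has the same bound. A second use of (A.8) gives
$$\langle d\rangle_j=\Big\langle\frac{z\|\eta\|^2}{2\sigma}\Big\rangle_j+\frac z{2\sigma_j}\,\frac{\Delta^2}{m_*w_j}+O(\delta_j+\sigma_j^{-2}). \tag{A.10}$$

**Case 1: $w_0=\infty$.** Here $\Delta^2/(m_*w_j)\to0$ uniformly. By (A.4), (A.9) and (A.10), the optimal contribution of the core is $(\pi z/12)n^{-1/2}$, up to $\epsilon\,O(n^{-1/2})$, $O(J^{-1/2}n^{1/2}M^{-3/2})$ and negligible terms. It remains to treat the edges.

The value $y_j(t)$ is the unique minimiser of $\sqrt t\,y+\lambda_j\bar\Phi(y)$ over $y\ge0$. Comparison with $y\equiv z$ shows that $\kappa_j>0$. For large $j$, the function $y_j$ crosses $z$, so $y_j-z=O(1/j)$. The equation for $\lambda_j$ then gives $\int(y_j-z)\,dt=O(j^{-2})$. Thus $\kappa_j=O(j^{-3/2})$ and $0<\kappa<\infty$.

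On cell $j\le J$ put $p=t/M$, so that $\sigma/\sqrt w\to\sqrt t$. Put $y=(k-\frac12-np)/\sigma$ and $\tilde y=(\tilde k-\frac12-nq)/\sigma$. Then $k+\tilde k-n-1=\sigma(y+\tilde y)\ge0$. By the Berry–Esseen theorem,
$$\begin{aligned}&k+\tilde k-n-1+\sqrt w\,\lambda_j\{F(k,p)+F(\tilde k,q)-2\alpha\}\\&\qquad=\int_{-\tilde y}^y(\sigma-\sqrt w\,\lambda_j\phi)+\sqrt w\,\lambda_j(1-2\alpha)+O(t^{-1/2})\\&\qquad\ge-\int_{\mathbb R}(\sqrt w\,\lambda_j\phi-\sigma)_++\sqrt w\,\lambda_j(1-2\alpha)-O(t^{-1/2}).\end{aligned}$$
After division by $\sqrt w$, the last line converges in $L^1(dt)$ to $2\sqrt t\,y_j+2\lambda_j\{\bar\Phi(y_j)-\alpha\}$. Integrate, use correctness, and subtract the integral of $\eta(p)+\eta(q)-n-1=2z\sigma+O(1/\sigma)$. This shows that the cell contributes at least $-\{2\kappa_j+o(1)\}n^{1/2}M^{-3/2}$ to $\mathcal E$. The same holds for its mirror image.

Conversely, choose a step function $y\ge0$ on $[0,J]$ such that $\int_{j-1}^j\bar\Phi(y)\,dt<\alpha$ for each $j$ and
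$$\int_0^J\sqrt t\,(z-y)\,dt\ge\sum_{j\le J}\kappa_j-\frac1J.$$
Use it on both edges, with $t=M\min(p,q)$. By the central limit theorem, $k_0$ is correct on the edge cells for large $n$. They contribute at most $-4\{\sum_{j\le J}\kappa_j-1/J-o(1)\}n^{1/2}M^{-3/2}$.

Letting $n\to\infty$, then $J\to\infty$, then $\epsilon\to0$ proves (A.7).

**Case 2: $1<w_0<\infty$.** Equation (A.10), Lemma A4 and the mean of $\Delta^2/m_*$ give the upper bound in (A.7). If $w_0$ is an integer, then $\Delta\to0$, and the lower bound follows from (A.9) and $d_B\ge\|\eta\|$.

Suppose then that $w_0=N+\beta$ with $0<\beta<1$, and take $B=2N+3$. Let $m_j$ be the increase of $k$ over cell $j$. We claim that, uniformly over the cells in $[\epsilon,1-\epsilon]$,
$$\frac{2\sigma_j}zS_j+\langle d_B^2-\|\eta\|^2\rangle_j+\frac{\nu m_j}{w_0}\ge\frac{\psi(\mu_j-w_0/2)}{w_0}-o(1). \tag{A.11}$$
All three terms on the left are non-negative, so we may assume that each is at most $(2N+1)\nu/w_0<1$. Then $m_j\le2N+1$, and $d$ varies by at most $2N+1$ over the cell. If $|d|$ reached $B$, it would be at least 2 throughout, and the second term would exceed 1. So $|d|<B$. Also $S_j=O(1/\sigma_j)$, so (A.8) gives $\langle d\rangle_j\to0$. Lemma A5 now yields (A.11).

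We may restrict attention to estimators with $\mathrm{AEL}\to0$. Correctness on the preceding cell, together with $F(\lfloor np\rfloor,p)\ge1/2$, gives $k(p)\ge np-2w$. The same holds for $\tilde k$. Since the total length is $o(n)$, it follows that $\int|k-np|\,dp=o(n)$. By monotonicity, $k(p)/n\to p$ on $(0,1)$.

Hence the average of $m_j$ with weights $1/\sigma_j$ tends to $w_0$. By Lemma A4, the corresponding average of $\psi$ tends to $w_0V(w_0)+\nu w_0$. The terms in $\nu$ cancel in (A.11). Using $d_B\ge\|\eta\|$ outside $[\epsilon,1-\epsilon]$, we obtain
$$T\ge(1-\epsilon)\frac z2\Big\{\frac1{12}\int_0^1\frac{dp}\sigma+V(w_0)\int_\epsilon^{1-\epsilon}\frac{dp}\sigma\Big\}-o(n^{-1/2}).$$
The same bound holds for $\tilde T$. Letting $\epsilon\to0$ proves (A.7).

**Case 3: $w_0\le1$.** Let $K_j$ be the least integer for which the constant $k\equiv K_j$ is correct on cell $j$. It is nondecreasing in $j$. Let $S_j^*$ be the slack of this constant if $K_j=K_{j-1}$, and let $S_j^*=0$ otherwise.

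A correct $k$ must reach $K_{j-1}$ on cell $j-1$, so $S_j\ge S_j^*$. Equality can be attained in every cell. If $K_j=K_{j-1}$, take $k\equiv K_j$. Otherwise take $K_j-1$ followed by $K_j$, switching at the point that makes the slack zero. This function is nondecreasing and has bounded $d$. So (A.8) and (A.9) give
$$\mathcal E^*=\frac2M\sum_jS_j^*+O(n^{-1/2}). \tag{A.12}$$

By (A.8), a constant $K$ near $\mu_j$ has slack $K-\mu_j+O(1/\sigma_j)$. Also $\mu_j-\mu_{j-1}=w+O(1/\sigma_j)$. Hence there is a constant $C$ with two properties:

- If $K_j=K_{j-1}$, then $-C/\sigma_j\le K_j-\mu_j\le\rho+C/\sigma_j$ and $S_j^*=K_j-\mu_j+O(1/\sigma_j)$.
- If an integer $K$ satisfies $C/\sigma_j\le K-\mu_j\le\rho-C/\sigma_j$, then $K_j=K_{j-1}=K$.

When $w_0=1$ we need the last term of (A.12) more precisely. In that case $S_j^*\to0$ uniformly. Outside a vanishing fraction of each cell, both our $k$ and $r(\eta)$ take only the values $K_j-1$ and $K_j$. Both are nondecreasing and have mean $\mu_j+o(1)$, so they agree outside a vanishing fraction. By (A.4), (A.8) and (A.9), the last term of (A.12) is then $\{\pi z/12+o(1)\}n^{-1/2}$. When $w_0<1$ that term is negligible.

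It remains to show that
$$\frac1M\sum_jS_j^*=\frac{\rho^2}2+o(\rho^2+n^{-1/2}). \tag{A.13}$$
Passing to a further subsequence, either $\rho\sqrt n\to\infty$ or $\rho\sqrt n$ is bounded.

First consider the cells in $[\epsilon,1-\epsilon]$. If $\rho\sqrt n\to\infty$, the two properties sandwich $S_j^*/\rho$ between periodisations of functions arbitrarily close in $L^1$ to $f(x)=-x\,\mathbf 1_{[-1,0]}(x)$. By Lemma A4, these cells contribute $\{1-2\epsilon+o(1)\}\rho^2/2$. If $\rho\sqrt n$ is bounded, then $S_j^*=O(n^{-1/2})$, and it is zero unless $\|\mu_j\|=O(n^{-1/2})$. By equidistribution the contribution is $o(n^{-1/2})$.

For the remaining cells, fix a small $c>0$. Those with $1/\sigma_j\ge c\rho$ have $S_j^*=O(1/\sigma_j)$ and contribute $O(\epsilon^{1/2}n^{-1/2})$. The others form at most two runs of consecutive cells. Along these runs $\mu_j-j$ decreases by between $\rho/2$ and $2\rho$ per cell, and $S_j^*$ is $O(\rho)$ and vanishes unless $\|\mu_j\|\le2\rho$. So only $O(1+\epsilon M\rho)$ terms are non-zero, and they contribute $O(\rho/M+\epsilon\rho^2)$.

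Letting $\epsilon\to0$ proves (A.13), and hence (A.7). $\diamond$

### Proof of Proposition 4

It suffices to argue along subsequences. If $M$ is bounded, then $A_n(M)\le A_n(M\lfloor\log n\rfloor)$, since refining the cells strengthens the constraints. By (7), $n^{3/2}\{A_n(M)-L_n\}\to-\infty$.

If $M\to\infty$ and $M=O(n^{2/3})$, the first correction in (7) dominates and is not $o(n^{-3/2})$.

If $M/n^{2/3}\to\infty$, the first correction is $o(n^{-3/2})$ and the other two have non-negative leading terms. The third is $o(n^{-3/2})$ exactly when condition 2 holds. Given condition 2, $V(n/M)\to0$ exactly when condition 3 holds. This is because $V$ is continuous, tends to zero at infinity, and vanishes on $[1,\infty)$ only at the integers. $\diamond$

### Proof of Proposition 5

Take $p_0=n^{-3/4}$. For both methods $|k-k_{\rm CP}|\le1$, so the edges contribute $o(n^{-1/2})$ to $\mathcal E$.

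For the Stevens interval, $k(p)$ takes two adjacent values, and $E_UF(k(p),p)=\alpha$. Lemma A1 gives
$$E_Ud=\frac z{2\sigma}E_Ud^2+O(\sigma^{-2}).$$
In particular $E_Ud=O(1/\sigma)$, so $E_Ud^2=\|\eta\|(1-\|\eta\|)+O(1/\sigma)$. This periodic function has mean $1/6$. By (A.4) and symmetry, $E_U\mathcal E=\{\pi z/6+o(1)\}n^{-1/2}$.

The mid-$p$ limit satisfies $F(x,l_x)+F(x+1,l_x)=2\alpha$. Lemma A1 gives $\eta(l_x)=x+\frac12-z/(8\sigma)+O(\sigma^{-2})$. So $d$ has mean $z/(8\sigma)+O(\sigma^{-2})$ on each gap, and $\mathcal E=\{\pi z/4+o(1)\}n^{-1/2}$.

Comparing these with the value $\{\pi z/12+o(1)\}n^{-1/2}$ for $L_n$, and using (A.2), completes the proof. $\diamond$
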